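\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\nups}{\nu_{ps}}
\newcommand{\cO}{\mathcal{O}}

\title{A Short Pathwise Analysis of Federated Learning\\ with Markovian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the clients of a federated system read their samples from Markov chains, their gradient estimates are biased and correlated. Huynh, Egan, Neglia and Gorce proved convergence bounds in this setting for Minibatch SGD, Local SGD, and Local SGD with momentum on smooth non-convex objectives. We give one short, self-contained proof of all three bounds. It consists of a covariance sum and two inequalities that hold for every sequence of samples. The three coupled recursions in the original momentum analysis are not needed. The same proof lowers the bound on the number of communication rounds of Local SGD from order $\epsilon^{-4}$ to order $\epsilon^{-3}$.
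\end{abstract}

\section{Introduction}

A sensor with little memory must train on its observations as they arrive, and consecutive observations are usually dependent. Huynh, Egan, Neglia and Gorce~\cite{huynh} model federated learning (FL) among such devices by giving each of $M$ clients its own Markov chain, which supplies $K$ samples per communication round. Their main result is a group of three theorems~\cite[Theorems 4.5, 4.7 and 4.9]{huynh}, for Minibatch SGD, Local SGD, and Local SGD with momentum (Local SGD-M). In each, the dependence between samples enters through a term of order $C_\infty\sigma^2/(\nups MK)$. Here $\sigma$ bounds the gradient noise, $C_\infty$ bounds the transition density, and $\nups$ is the pseudo spectral gap.

The momentum theorem, which permits arbitrary heterogeneity among clients, is the hardest of the three. Its proof couples recursions for the error of the momentum vector, the client drift, and the size of the client gradients. This paper asks: \textit{how much of that argument does the result require?} Our contributions are the following.
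\begin{enumerate}
\item[(i)] \textit{One proof for three algorithms:} We regard the server as running the heavy-ball method with an arbitrary gradient error, and measure each sequence by its root mean square over the whole run. Two deterministic lemmas and the triangle inequality then reduce all three theorems to one second-moment bound, which we also prove.
\item[(ii)] \textit{Full strength:} We recover the three bounds with the same dependence on every parameter, on step-size ranges that contain the original ones. For Local SGD the drift term improves from linear to quadratic in the step size.
\item[(iii)] \textit{Precise hypotheses:} The proofs in~\cite{huynh} use a condition on the first sample and a two-sided form of smoothness that their statements do not display. We make both explicit, show by example why they are needed, and also treat arbitrary initial distributions.
\end{enumerate}

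\section{Related Works}

For a single Markovian stream, the bias of SGD has been controlled by comparison with delayed iterates~\cite{even} and by batches of random size~\cite{dorfman,beznosikov}. Huynh et al.~\cite{huynh} instead change measure at the start of each round and invoke a variance bound of Paulin~\cite[Theorem 3.7]{paulin}. We keep their change of measure and write out the standard covariance argument for Paulin's bound. No novelty is claimed for this step (Lemma~\ref{lem:noise}).

Local SGD-M is the FedCM algorithm of Xu et al.~\cite{xu}. They noted that its server direction is a moving average of client gradients. They proved convergence of a shifted iterate, assuming unbiased sampling, bounded gradients and bounded heterogeneity. Cheng et al.~\cite{cheng} removed the last two assumptions by tracking the error of the momentum vector, and the proof in~\cite{huynh} follows their scheme. We take from~\cite{cheng} the idea of comparing client gradients with their values at the initial model, but return to the shifted iterate.

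That iterate is a classical tool for the heavy-ball method~\cite{ghadimi,yang}. Yu et al.~\cite{yu} use it for distributed momentum SGD and bound the accumulated shift by the accumulated squared gradients. Expanding the inner product in the descent inequality into three squares is standard for inexact gradients~\cite{ajalloeian,page,huynh}. Lemma~\ref{lem:descent} combines these devices in a deterministic form. Lemma~\ref{lem:drift} is an unsquared version of the usual drift estimate~\cite{karimireddy,huynh}. What we add is the observation that, in these forms, the two estimates close on each other with no further recursion.

Among later papers, Kavian et al.~\cite{kavian} study generalization for Markovian streaming FL. Wang et al.~\cite{wang} analyze FedAvg without bounded gradient dissimilarity, for unbiased gradients and client objectives that are bounded below. Neither covers the theorems considered here, and we know of no proof of them other than the original.

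\section{Problem Setup}

\subsection{Streaming Federated Learning}

Client $m\in\{1,\dots,M\}$ has a differentiable loss $f_m(\cdot\,;x)$ on $\mathbb{R}^d$ and a target distribution $\pi_m$. Put
\[
F_m(w)=\E_{x\sim\pi_m}f_m(w;x),\qquad F=\frac1M\sum_m F_m .
\]
As usual, $\nabla F_m(w)=\E_{x\sim\pi_m}\nabla f_m(w;x)$ and $F\ge F^*>-\infty$.

In round $t=0,\dots,T-1$, client $m$ reads the next $K$ samples $x_t^{(m,0)},\dots,x_t^{(m,K-1)}$ of its stream. Fix $\eta\ge0$, $\gamma>0$, $\beta\in(0,1]$ and a model $w_0$. Starting from $v_0=0$, with $w_t^{(m,0)}=w_t$, consider the iteration
\begin{gather}
w_t^{(m,k+1)}=w_t^{(m,k)}-\eta\Big(\beta\nabla f_m\big(w_t^{(m,k)};x_t^{(m,k)}\big)+(1-\beta)v_t\Big),\label{eq:client}\\
g_t=\frac1{MK}\sum_{m=1}^M\sum_{k=0}^{K-1}\nabla f_m\big(w_t^{(m,k)};x_t^{(m,k)}\big),\notag\\
v_{t+1}=(1-\beta)v_t+\beta g_t,\qquad w_{t+1}=w_t-\gamma v_{t+1}.\label{eq:server}
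\end{gather}
For $\eta>0$, summing \eqref{eq:client} gives $v_{t+1}=\frac1{\eta MK}\sum_m(w_t-w_t^{(m,K)})$, so this is \emph{Local SGD-M}. The choice $\beta=1$, $\gamma=\eta K$ is \emph{Local SGD}, and the choice $\beta=1$, $\eta=0$ is \emph{Minibatch SGD}. The output $\hat w_T$ is $w_t$ for an independent uniform index $t\in\{0,\dots,T-1\}$.

\subsection{Markovian Data Streams}

\begin{assumption}\label{as:chain}
The streams are independent time-homogeneous Markov chains. Stream $m$ has kernel $P_m$, initial law $\mu_m$ and stationary law $\pi_m$.
\end{assumption}

Together the streams form a chain with kernel $P=\bigotimes_mP_m$, initial law $\mu=\bigotimes_m\mu_m$ and stationary law $\pi=\bigotimes_m\pi_m$. Let $\rho_j\le1$ be the operator norm of $P^j$ on the mean-zero functions in $L^2(\pi)$. The spectral gap of $(P^*)^kP^k$ is $1-\rho_k^2$, so the pseudo spectral gap~\cite[Section 3.1]{paulin} is
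\[
\nups=\sup_{k\ge1}\frac{1-\rho_k^2}{k}.
\]
We take $\nups>0$, since the bounds are otherwise vacuous.

\begin{assumption}\label{as:density}
There is $C_\infty<\infty$ such that, as measures, (a) $P(x,\cdot)\le C_\infty\pi$ for every $x$, and (b) $\mu\le C_\infty\pi$.
\end{assumption}

Part (a) is~\cite[Assumption 3.2]{huynh}. Part (b) is implicit in~\cite[Lemma D.1]{huynh}, whose proof treats every round, including the first, as beginning one transition after some state. Given (a), it can always be arranged by discarding one sample. Proposition~\ref{prop:start} covers the case where it fails.

\section{Convergence Analysis}

\subsection{Assumptions}

\begin{assumption}\label{as:smooth}
$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.
\end{assumption}
\begin{assumption}\label{as:sample}
$\nabla f_m(\cdot\,;x)$ is $L$-Lipschitz for all $m,x$.
\end{assumption}
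\begin{assumption}\label{as:noise}
$\|\nabla f_m(w;x)-\nabla F_m(w)\|\le\sigma$ for all $m,w,x$.
\end{assumption}
\begin{assumption}\label{as:bgd}
For some $\theta\ge0$ and $\delta\ge1$, $\frac1M\sum_m\|\nabla F_m(w)\|^2\le\theta^2+\delta^2\|\nabla F(w)\|^2$ for all $w$.
\end{assumption}

Assumption~\ref{as:sample} is sample-wise smoothness in the form used by the proofs of~\cite{huynh}; see Appendix~\ref{app:comparison}. It makes $\nabla F_m$ and $\nabla F$ $L$-Lipschitz, and so implies Assumption~\ref{as:smooth}.

Assumptions~\ref{as:chain}, \ref{as:density} and~\ref{as:noise} are in force unless stated otherwise. We abbreviate
\[
\alpha=\eta KL,\qquad \Delta_0=F(w_0)-F^*,\qquad G_0=\frac1M\sum_m\|\nabla F_m(w_0)\|^2,\qquad V=\frac{4C_\infty\sigma^2}{\nups MK}.
\]
The output is \emph{$\epsilon$-accurate} if $\E\|\nabla F(\hat w_T)\|^2\le\epsilon^2$. Values of $K$ and $T$ are rounded up to positive integers. The three theorems and their corollaries are proved in Appendix~\ref{app:proofs}.

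\subsection{Minibatch SGD}

\begin{theorem}\label{thm:minibatch}
Under Assumption~\ref{as:smooth}, Minibatch SGD with $\gamma\le1/L$ satisfies
\[
\E\|\nabla F(\hat w_T)\|^2\le\frac{2\Delta_0}{\gamma T}+V.
\]
\end{theorem}

This is~\cite[Theorem 4.5]{huynh}, with the constants obtained there.

\begin{corollary}\label{cor:minibatch}
With $\gamma=1/L$, Minibatch SGD is $\epsilon$-accurate for some
\[
K=\cO\Big(\frac{C_\infty\sigma^2}{\nups M\epsilon^2}\Big),\qquad T=\cO\Big(\frac{L\Delta_0}{\epsilon^2}\Big).
\]
\end{corollary}

\subsection{Local SGD}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:sample} and~\ref{as:bgd}, Local SGD with $0<\alpha\le1/(2\delta)$ satisfies
\[
\E\|\nabla F(\hat w_T)\|^2\le12\Big(\frac{2\Delta_0}{\eta KT}+V+\alpha^2(\sigma+\theta)^2\Big).
\]
\end{theorem}

On the smaller range $\alpha\le1/(2\delta^2)$ we have $\alpha^2(\sigma+\theta)^2\le LK\eta(\theta^2+\sigma^2)/\delta^2$. This gives~\cite[Theorem 4.7]{huynh}.

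\begin{corollary}\label{cor:local}
With $\alpha=\min\{\frac1{2\delta},\frac{\epsilon}{6(\sigma+\theta)}\}$, Local SGD is $\epsilon$-accurate for some
\[
K=\cO\Big(\frac{C_\infty\sigma^2}{\nups M\epsilon^2}\Big),\qquad
T=\cO\Big(\frac{L\Delta_0}{\epsilon^2}\max\Big\{\delta,\frac{\sigma+\theta}{\epsilon}\Big\}\Big).
\]
\end{corollary}

The corresponding factor in~\cite[Corollary 4.8]{huynh} is $\max\{\delta^2,(\theta^2+\sigma^2)/(\delta^2\epsilon^2)\}$. It dominates ours up to a constant, because a maximum is at least the geometric mean. The order $\epsilon^{-3}$ is familiar from independent sampling~\cite{karimireddy}.

\subsection{Local SGD with Momentum}

\begin{theorem}\label{thm:momentum}
Under Assumption~\ref{as:sample}, suppose that
\begin{equation}\label{eq:steps}
\gamma L\le\frac{\beta}{2-\beta},\qquad \alpha\beta\le\frac12,\qquad \alpha(1-\beta+\beta\gamma LT)\le\frac14 .
\end{equation}
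Then Local SGD-M satisfies
\[
\E\|\nabla F(\hat w_T)\|^2\le12\Big(\frac{2\Delta_0}{\gamma T}+V+\alpha^2\beta^2\big(\sigma+\sqrt{G_0}\big)^2\Big).
\]
\end{theorem}

The step sizes of Huynh et al.\ turn this into~\cite[Theorem 4.9 and Corollary 4.10]{huynh}. Below, a fraction with zero denominator is read as $+\infty$.

\begin{corollary}\label{cor:momentum}
Let $\gamma=c\beta/L$ for a constant $c\in(0,1/2]$, and let
\begin{equation}\label{eq:original}
\alpha\le\frac18\min\Bigg\{\frac1\beta,\ \frac1{1-\beta},\ \frac1{\beta\gamma LT},\ \sqrt{\frac{C_\infty}{\nups MK\beta^2}},\ \sqrt{\frac{L\Delta_0}{\beta^3TG_0}}\Bigg\}.
\end{equation}
Then
\[
\E\|\nabla F(\hat w_T)\|^2=\cO\Big(\frac{L\Delta_0}{\beta T}+\frac{C_\infty\sigma^2}{\nups MK}\Big).
\]
In particular, Local SGD-M is $\epsilon$-accurate for some $K=\cO\big(C_\infty\sigma^2/(\nups M\epsilon^2)\big)$ and $T=\cO\big(L\Delta_0/(\beta\epsilon^2)\big)$.
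\end{corollary}

\subsection{Discussion}

\textbf{Impact of the Pathwise Argument:} The scheme of~\cite{cheng} estimates how closely $v_{t+1}$ tracks $\nabla F(w_t)$. For independent samples this is useful, since momentum averages noise across rounds. The Markovian bounds claim no such averaging: $V$ bounds the mean squared error of a single round. It is therefore enough to show that momentum does not amplify an arbitrary error, which is a deterministic statement. The original proof uses eight lemmas, five of them for momentum, and cites the variance bound. Ours uses three lemmas, including the proof of that bound. Table~\ref{tab:comparison} shows what becomes of each step.

\begin{table}[ht]
\centering
\caption{The original proof and the present one.}\label{tab:comparison}
\begin{tabular}{ll}
\toprule
Step in \cite[Appendix D]{huynh} & Here\\
\midrule
Change of measure and cited variance bound & Lemma~\ref{lem:noise}, proved in full\\
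Three descent lemmas & Lemma~\ref{lem:descent}\\
Recursion for $\E\|v_{t+1}-\nabla F(w_t)\|^2$ & Not needed\\
Two drift estimates, one by recursion over $k$ & Lemma~\ref{lem:drift}\\
Recursion for $\E\|\nabla F_m(w_t)\|^2$ & The triangle inequality \eqref{eq:travel}\\
Lemma combining the three recursions & The linear inequality \eqref{eq:close}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Impact of Heterogeneity:} The two local methods differ only in how we bound the client gradients. For Local SGD we use Assumption~\ref{as:bgd}. For Local SGD-M we use the distance travelled from $w_0$. The second argument also works at $\beta=1$. Thus Theorem~\ref{thm:momentum} avoids Assumption~\ref{as:bgd} because the local step can be small while the server step stays large.

\textbf{Impact of the Initial Distribution:} Since the optimization argument holds for all samples, changing the initial law requires little extra work.

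\begin{proposition}\label{prop:start}
Drop Assumption~\ref{as:density}(b). Then:
\begin{enumerate}
\item[(i)] Theorems~\ref{thm:minibatch} and~\ref{thm:momentum} hold with $2V+2\sigma^2/(K^2T)$ in place of $V$. Without an additional term they fail, whatever the numerical constants.
\item[(ii)] Theorem~\ref{thm:local} holds with the same $V$ and with $3\sigma+\theta$ in place of $\sigma+\theta$.
\end{enumerate}
\end{proposition}

\textbf{Impact of the Number of Clients:} The best constant in Assumption~\ref{as:density}(a) is the product of the best constants for the individual clients. If all clients share a kernel that is not i.i.d., it grows exponentially in $M$. The factor $1/M$ in $V$ therefore does not by itself give a speed-up. The following variant gives a linear speed-up of the noise term when $K\ge M/\nups$.

\begin{proposition}\label{prop:clients}
Suppose that $P_m(x,\cdot)\le C\pi_m$ and $\mu_m\le C\pi_m$ for all $m,x$. Then Theorems~\ref{thm:minibatch}, \ref{thm:local} and~\ref{thm:momentum} hold with $V$ replaced by
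\[
\frac{4C\sigma^2}{\nups MK}+\frac{4C\sigma^2}{\nups^2K^2}.
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:comparison}. The proofs of the theorems do not use them.

\section{Conclusion}

The three convergence theorems of~\cite{huynh} follow from one descent inequality, one drift inequality and one covariance sum. Only the last of these concerns Markov chains. Any other model of dependent data with a second-moment bound on the sampling error of a round can be substituted for it.

\appendix

\section{Preliminaries}

For sequences of vectors or scalars indexed by rounds, write
\[
\langle a,b\rangle_T=\frac1T\sum_{t=0}^{T-1}\langle a_t,b_t\rangle,\qquad \|a\|_T=\langle a,a\rangle_T^{1/2}.
\]
These involve no expectation. The true gradient, the total error and the sampling error of round $t$ are
\[
h_t=\nabla F(w_t),\qquad e_t=g_t-h_t,\qquad n_t=\frac1{MK}\sum_{m,k}\nabla f_m\big(w_t;x_t^{(m,k)}\big)-h_t .
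\]
The quantity to be bounded is $\E\|\nabla F(\hat w_T)\|^2=\E\|h\|_T^2$. We also set
\[
D=\sqrt{\frac{2\Delta_0}{\gamma T}},\qquad H(w)=\frac1M\sum_m\|\nabla F_m(w)\|.
\]

\section{Convergence Analysis}\label{app:proofs}

The first lemma is the only probabilistic step.

\begin{lemma}[Sampling error]\label{lem:noise}
$\E\|n_t\|^2\le V$ for every $t$. Hence $\E\|n\|_T^2\le V$.
\end{lemma}

\begin{proof}
Operator norms are submultiplicative, so $\rho_j\le\rho_k^{\lfloor j/k\rfloor}$ for every $k\ge1$. Thus
\begin{equation}\label{eq:rho}
\sum_{j\ge0}\rho_j\le\inf_{k\ge1}\frac{k}{1-\rho_k}\le\inf_{k\ge1}\frac{2k}{1-\rho_k^2}=\frac2{\nups}.
\end{equation}
Fix $w$. For $x=(x^1,\dots,x^M)$ let $\phi(x)=\frac1M\sum_m(\nabla f_m(w;x^m)-\nabla F_m(w))$. Under $\pi$ the summands are independent and centered, so $\int\|\phi\|^2d\pi\le\sigma^2/M$. Let $(Y_k)$ be a chain with kernel $P$ started from $\pi$. For $i\le j$, Cauchy--Schwarz in each coordinate gives
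\[
\E\langle\phi(Y_i),\phi(Y_j)\rangle=\int\langle\phi,P^{j-i}\phi\rangle\,d\pi\le\rho_{j-i}\,\frac{\sigma^2}{M}.
\]
Each value of $|i-j|$ occurs at most $2K$ times among pairs $0\le i,j<K$. By \eqref{eq:rho},
\[
\E\Big\|\frac1K\sum_{k<K}\phi(Y_k)\Big\|^2\le\frac{4\sigma^2}{\nups MK}.
\]
If the law of $Y_0$ is instead at most $C_\infty\pi$, integrating over $Y_0$ multiplies this bound by at most $C_\infty$. That is the situation in round $t$: given the earlier rounds, $w_t$ is fixed and the first sample has law $P(x,\cdot)$ for some $x$, or $\mu$ if $t=0$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $g_0,\dots,g_{T-1}$ be any vectors, and let $(v_t,w_t)$ follow \eqref{eq:server} with $v_0=0$ and $\gamma L\le\beta/(2-\beta)$. If $\nabla F$ is $L$-Lipschitz, then
\[
\|v\|_T\le\|g\|_T\qquad\text{and}\qquad\|h\|_T^2\le D^2+\|e\|_T^2 .
\]
For $\beta=1$, Assumption~\ref{as:smooth} suffices in place of the Lipschitz condition.
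\end{lemma}

\begin{proof}
By convexity, $\|v_{t+1}\|^2-\|v_t\|^2\le\beta(\|g_t\|^2-\|v_t\|^2)$. The left sides sum to $\|v_T\|^2\ge0$, which proves the first claim.

Put $a=(1-\beta)/\beta$ and $z_t=w_t-\gamma av_t$. Then $z_0=w_0$ and
\[
z_{t+1}-z_t=-\gamma\big((1+a)v_{t+1}-av_t\big)=-\gamma g_t.
\]
Also $\|\nabla F(z_t)-h_t\|\le\gamma La\|v_t\|$; for $\beta=1$ this is trivial because $z_t=w_t$. Assumption~\ref{as:smooth} now gives
\[
F(z_{t+1})\le F(z_t)-\gamma\langle h_t,g_t\rangle+\gamma^2La\|v_t\|\|g_t\|+\frac{\gamma^2L}2\|g_t\|^2 .
\]
Sum over $t$ and multiply by $2/(\gamma T)$. Using $F(z_T)\ge F^*$, Cauchy--Schwarz and the first claim,
\[
2\langle h,g\rangle_T\le D^2+\gamma L(2a+1)\|g\|_T^2\le D^2+\|g\|_T^2,
\]
since $2a+1=(2-\beta)/\beta$. The left side equals $\|h\|_T^2+\|g\|_T^2-\|e\|_T^2$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
Under Assumption~\ref{as:sample}, if $\alpha\beta\le1/2$, then for every sequence of samples and every $t$,
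\[
\|e_t-n_t\|\le\alpha\beta\big(\sigma+H(w_t)\big)+\alpha(1-\beta)\|v_t\| .
\]
\end{lemma}

\begin{proof}
Fix $t$ and put
\[
r_{m,k}=\big\|\nabla f_m(w_t^{(m,k)};x_t^{(m,k)})-\nabla f_m(w_t;x_t^{(m,k)})\big\|,\qquad r_m=\frac1K\sum_{k<K}r_{m,k},
\]
so that $\|e_t-n_t\|\le\frac1M\sum_mr_m$. Let $b_m=\beta(\sigma+\|\nabla F_m(w_t)\|)+(1-\beta)\|v_t\|$. By Assumption~\ref{as:noise}, step $j$ of \eqref{eq:client} has length at most $\eta(b_m+\beta r_{m,j})$. Therefore
\[
r_{m,k}\le L\|w_t^{(m,k)}-w_t\|\le L\eta\,(kb_m+\beta Kr_m).
\]
Averaging over $k<K$ gives $r_m\le\frac12\alpha b_m+\alpha\beta r_m$, and so $r_m\le\alpha b_m$. Now average over $m$.
\end{proof}

\subsection{Minibatch SGD}

\begin{proof}[Proof of Theorem~\ref{thm:minibatch}]
Here $\beta=1$ and $e=n$. Take expectations in Lemma~\ref{lem:descent} and apply Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minibatch}]
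Each term is at most $\epsilon^2/2$ once $T\ge4L\Delta_0/\epsilon^2$ and $K\ge8C_\infty\sigma^2/(\nups M\epsilon^2)$.
\end{proof}

\subsection{Local SGD}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Here $\beta=1$ and $\gamma L=\alpha\le1/2$, so Lemmas~\ref{lem:descent} and~\ref{lem:drift} apply. Assumption~\ref{as:bgd} gives $H(w_t)\le\theta+\delta\|h_t\|$. Hence
\begin{equation}\label{eq:local}
\|h\|_T\le D+\|e\|_T\le D+\|n\|_T+\alpha(\sigma+\theta)+\alpha\delta\|h\|_T .
\end{equation}
Since $\alpha\delta\le1/2$, we get $\|h\|_T\le2\big(D+\|n\|_T+\alpha(\sigma+\theta)\big)$. Square, use $(x+y+z)^2\le3(x^2+y^2+z^2)$, and apply Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
With the stated $\alpha$, each of the three terms contributes at most $\epsilon^2/3$ once $T\ge72L\Delta_0/(\alpha\epsilon^2)$ and $K\ge144C_\infty\sigma^2/(\nups M\epsilon^2)$.
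\end{proof}

\subsection{Local SGD with Momentum}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
The function $H$ is $L$-Lipschitz and $H(w_0)\le\sqrt{G_0}$. So for $t<T$,
\begin{equation}\label{eq:travel}
H(w_t)\le\sqrt{G_0}+\gamma L\sum_{s=1}^{t}\|v_s\|\le\sqrt{G_0}+\gamma LT\|v\|_T .
\end{equation}
Let $B=\|n\|_T+\alpha\beta(\sigma+\sqrt{G_0})$. Lemma~\ref{lem:descent} gives $\|v\|_T\le\|g\|_T\le\|h\|_T+\|e\|_T\le D+2\|e\|_T$. By Lemma~\ref{lem:drift}, \eqref{eq:travel} and \eqref{eq:steps},
\begin{equation}\label{eq:close}
\|e\|_T\le B+\alpha(1-\beta+\beta\gamma LT)\|v\|_T\le B+\tfrac14\big(D+2\|e\|_T\big).
\end{equation}
Thus $\|e\|_T\le2B+D/2$, and $\|h\|_T\le D+\|e\|_T\le2(D+B)$. Square and apply Lemma~\ref{lem:noise} as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:momentum}]
The choice of $\gamma$ and the first three entries of \eqref{eq:original} imply \eqref{eq:steps}. The last two entries give $\alpha^2\beta^2\sigma^2\le V$ and $\alpha^2\beta^2G_0\le L\Delta_0/(\beta T)$. Substitute these and $\gamma=c\beta/L$ into Theorem~\ref{thm:momentum}.
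\end{proof}

\section{Comparison with the Original Statements}\label{app:comparison}

\subsection{Step Sizes and Smoothness}

The explicit conditions in~\cite[Appendix D]{huynh} are $\alpha\le1/(10\delta^2)$ for Local SGD and, among others,
\[
\gamma L\le\beta/\sqrt{60},\qquad\alpha\beta\le1/2,\qquad\alpha(1-\beta)\le1/225,\qquad\alpha\beta\gamma LT\le1/525
\]
for Local SGD-M. They imply the conditions of Theorems~\ref{thm:local} and~\ref{thm:momentum}. The original momentum proof also sets $v_0=0$. It needs $\gamma$ to be of order $\beta/L$, as in Corollary~\ref{cor:momentum}, to turn $\Delta_0/(\gamma T)$ into $L\Delta_0/(\beta T)$.

Sample-wise smoothness is displayed in~\cite[Assumption 4.2]{huynh} as a quadratic upper bound, but the proofs apply it as Lipschitz continuity of the gradients. The upper bound alone is not enough for either local method. To see this, take $d=1$, $M=K=2$, $\beta=1$, $w_0=0$, $0<\eta\le1/2$ and noiseless losses with
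\[
F_1'=q'+\psi,\qquad F_2'=q'-2,\qquad q(w)=\tfrac12\max\{|w|-1,0\}^2 .
\]
Here $\psi$ is continuous and non-increasing, equal to $3$ on $(-\infty,-\eta]$ and to $1$ on $[0,\infty)$. Each $F_m$ is $q$ plus a concave function, so the upper bound holds with $L=1$. Since $|F'-q'|\le1/2$ and $|F_1'-F_2'|\le5$, we may take $\Delta_0\le1$, $\theta=5/2$ and $\delta=1$ for every $\eta$. Also $G_0=5/2$. The clients finish the round at $-4\eta$ and $4\eta$, so $w_t=0$ and $|F'(w_t)|=1/2$ for all $t$. Yet both bounds can be made arbitrarily small by the choice of $\eta$ and $T$.

\subsection{Arbitrary Initial Distributions}

\begin{proof}[Proof of Proposition~\ref{prop:start}]
Let
\[
u=\frac1{MK}\sum_m\big(\nabla f_m(w_0;x_0^{(m,0)})-\nabla F_m(w_0)\big),\qquad\|u\|\le\sigma/K,
\]
be the contribution of the very first samples to $n_0$. Obtain $\tilde n$ and $\tilde g$ from $n$ and $g$ by subtracting $u$ at $t=0$ only. The remaining $K-1$ samples of round $0$ start from the law $\mu P\le C_\infty\pi$. The proof of Lemma~\ref{lem:noise} therefore gives $\E\|\tilde n\|_T^2\le V$.

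(i) It follows that $\E\|n\|_T^2\le2V+2\sigma^2/(K^2T)$. A bound on $\E\|n\|_T^2$ is all that the proofs require of the chains.

For the failure claim, let $f_m(w;x)=w^2/2+xw$ with $x\in\{-1,1\}$, and let $w_0=0$. Let every stream start at $1$ and continue with independent uniform signs. Then $L=\sigma=C_\infty=\nups=1$ and $\Delta_0=G_0=0$. Minibatch SGD has $\E w_1=-\gamma/K$, so for $T\ge2$,
\[
\E|F'(\hat w_T)|^2\ge\frac{\gamma^2}{K^2T}.
\]
On the other hand, $V=4/(MK)\to0$ as $M\to\infty$. For $\beta=K=1$, Local SGD-M has the same server iterates.

(ii) Let $y_0=w_0$ and $y_{t+1}=y_t-\gamma\tilde g_t$, where $\gamma=\eta K$. Then $y_t=w_t+\gamma u$ for $t\ge1$, so $\|\nabla F(y_t)-h_t\|\le\alpha\sigma$ for all $t$. Applying Lemma~\ref{lem:descent} with $\beta=1$ to $(y_t)$ gives
\[
\|h\|_T\le D+\|\tilde g-h\|_T+2\alpha\sigma .
\]
Since $\tilde g-h=\tilde n+(e-n)$, the bound on $\|h\|_T$ in \eqref{eq:local} holds with $\tilde n$ in place of $n$ and $3\sigma$ in place of $\sigma$. Conclude as there.
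\end{proof}

\subsection{Dependence on the Number of Clients}

\begin{proof}[Proof of Proposition~\ref{prop:clients}]
Condition on the rounds before $t$. Then $n_t=\frac1M\sum_mS_m$, where
\[
S_m=\frac1K\sum_{k<K}\phi_m\big(x_t^{(m,k)}\big),\qquad\phi_m=\nabla f_m(w_t;\cdot)-\nabla F_m(w_t).
\]
The $S_m$ are independent, and the first sample of client $m$ has some law $\lambda_m\le C\pi_m$. Applying $P^j$ to functions of coordinate $m$ shows that $P_m^j$ has norm at most $\rho_j$ on mean-zero functions. The proof of Lemma~\ref{lem:noise} for a single client thus gives $\E\|S_m\|^2\le4C\sigma^2/(\nups K)$. By Jensen's inequality and \eqref{eq:rho},
\[
\|\E S_m\|\le\frac1K\sum_{k<K}\Big(\int\|P_m^k\phi_m\|^2d\lambda_m\Big)^{1/2}\le\frac{\sqrt C\,\sigma}K\sum_{k<K}\rho_k\le\frac{2\sqrt C\,\sigma}{\nups K}.
\]
Independence gives $\E\|n_t\|^2\le M^{-2}\sum_m\E\|S_m\|^2+\max_m\|\E S_m\|^2$, which is at most the stated quantity. Use this in place of Lemma~\ref{lem:noise}.
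\end{proof}

\section{Limitations}

As in~\cite{huynh}, all clients take part in every round, their streams are independent, and the gradient noise is uniformly bounded. We have not optimized the numerical factor $12$. Because Lemma~\ref{lem:descent} allows arbitrary errors, it cannot detect cancellation of noise between rounds. In particular, it does not recover the rate of~\cite{cheng} for independent samples, which tends to zero as $T\to\infty$ with $K$ fixed.

\end{document}
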